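\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}

\DeclareMathOperator*{\essinf}{ess\,inf}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\G{\mathbb{G}}
\def\1{\mathbf{1}}
\def\Ac{\mathcal{A}}
\def\Bc{\mathcal{B}}
\def\Gc{\mathcal{G}}
\def\Kc{\mathcal{K}}
\def\Sc{\mathcal{S}}

\begin{document}

\title{Exponential utility maximization in an incomplete market with a default: a short proof of the BSDE characterization}
\author{Claude}
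\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an investor with exponential utility who holds a nonnegative claim and trades one stock driven by a Brownian motion and a default time. Lim and Quenez showed, without assuming bounded coefficients, that the value function is the \emph{maximal subsolution of a BSDE} (backward stochastic differential equation) and the \emph{limit of the value functions over bounded strategies}. We obtain both statements from one short argument: the subsolution is built as a limit of Lipschitz BSDEs and identified by verification. The proof uses no dynamic programming principle, no regularization of submartingales and no Doob--Meyer theorem. If the claim is integrable under an equivalent martingale measure with finite entropy, one more paragraph shows that the value function is the \emph{maximal solution}, without the theory of quadratic BSDEs. An example shows that this last conclusion can fail when the market price of risk is unbounded, even though the drift, volatility, jump size and default intensity are bounded.
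\end{abstract}

\medskip
\noindent\textbf{Keywords:} exponential utility, default time, backward stochastic differential equation, maximal subsolution.

\smallskip
\noindent\textbf{MSC Classification:} 60H10, 93E20, 91G10.

\section{Introduction}

This paper deals with an investor who receives a claim $\xi\geq0$ at a finite horizon $T$ and trades a stock whose price may jump at a default time. Write $X^\pi$ for the gain of a strategy $\pi$ and $\gamma>0$ for the risk aversion. The object of interest is the dynamic value function
\[
J(t)=\essinf_{\pi}\E\big[\exp\big(-\gamma(X^\pi_T-X^\pi_t+\xi)\big)\big|\Gc_t\big].
\]
Earlier work on this problem follows two lines.
\begin{itemize}
\item \emph{Convex duality} gives an optimal strategy in a suitable class; see Schachermayer \cite{sch} and Delbaen \emph{et al.} \cite{six}. Once an optimizer is known, the martingale optimality principle turns it into a backward equation. This is the route of Mania and Schweizer \cite{ms} and, for power utility, of Nutz \cite{nutz}.
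\item The \emph{direct approach} first solves a quadratic BSDE, by the methods of Kobylanski \cite{kob}, and then verifies that the solution gives the value. We refer to Hu \emph{et al.} \cite{him} for a Brownian filtration, to Morlais \cite{mor09,mor10} for Poisson jumps, and to Jiao \emph{et al.} \cite{jkp} for defaults. These works impose bounds on the data.
\end{itemize}

Lim and Quenez \cite{lq} need neither an optimizer nor such bounds. Their main result, Theorem 4.1, says that $J$ is the maximal subsolution of a BSDE. (All numbers refer to the arXiv version; the journal version is \cite{lq11}.) The proof, which is the only one we know at this level of generality, starts from the essential infimum. It establishes stability under pasting, a lattice property, the dynamic programming principle and the existence of a c\`ad-l\`ag version. It then applies the Doob--Meyer theorem, bounds the drift from below, and ends with a verification. A second pass through these tools shows that $J$ is the limit of the value functions over bounded strategies (their Theorem 5.1). For bounded data, they rely on a stability theorem of Morlais to show that $J$ is a solution (their Theorem 6.2).

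Our proof goes in the opposite direction and establishes nothing about $J$ until its last line. It rests on three observations.
\begin{itemize}
\item If the investment is confined to a \emph{random} interval, small where the coefficients are large, the BSDE is Lipschitz in every model. Its solution $Y^k$ is the cost of a feedback strategy, so $Y^k\geq J$.
\item Since $0\leq Y^k\leq1$ and the driver is nonpositive, the martingale part of $Y^k$ has $L^2$ norm at most $1$. Since the driver is concave, this bound is enough to make $Y=\lim\downarrow Y^k$ a subsolution.
\item Every subsolution lies below $J$, by It\^o's formula. Hence $Y=J$.
\end{itemize}
This proves Theorems 4.1, 5.1 and 6.1 of \cite{lq} together, under their assumptions. Beyond basic stochastic calculus and martingale representation, we use only the contraction principle and Mazur's lemma. The same It\^o computation, applied to a minimizing sequence, replaces Morlais's theorem when the claim is integrable under an equivalent martingale measure with finite entropy. This covers the case of a bounded market price of risk.

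The separate ingredients are known. Verification through an infimum of linear drivers comes from El Karoui \emph{et al.} \cite{epq}, and Proposition \ref{compact} below is a variant of \cite[Proposition 3.1]{lq}, which treats bounded coefficients. Lipschitz and linear BSDEs with an unbounded default intensity are studied by Dumitrescu \emph{et al.} \cite{dqs}. Monotone limits of BSDEs, and the argument for their right-continuity, go back to Peng \cite{peng}. Convex combinations and Fatou's lemma were used by Drapeau \emph{et al.} \cite{dhk} to construct minimal supersolutions in a Brownian filtration. Bounding a minimizing sequence by Young's inequality is standard in duality theory. Our contribution is the combination of these ideas that makes dynamic programming unnecessary, together with the proof of Theorem \ref{solution} and Example \ref{example}.

Section 2 sets out the model. Section 3 treats the truncated problems, and Section 4 proves the main theorem. Section 5 asks when the subsolution is a solution, and Section 6 adds closed constraints containing $0$. The classical existence result for Lipschitz BSDEs is proved in the Appendix.

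\section{The market model}

The setting is that of \cite{lq}. A complete probability space $(\Omega,\Gc,\P)$ carries a real Brownian motion $W$ and a default time $\tau>0$, with $\P(\tau>T)>0$. Put $N_t=\1_{\tau\leq t}$. The completed filtration $\G=(\Gc_t)_{0\leq t\leq T}$ generated by $W$ and $N$ is assumed right-continuous, and $W$ is a $\G$-Brownian motion. There is a predictable intensity $\lambda\geq0$ such that $M_t=N_t-\int_0^t\lambda_sds$ is a martingale. We use the following spaces:
\begin{itemize}
\item $\Sc^2$: c\`ad-l\`ag adapted processes with $\E[\sup_tY_t^2]<\infty$;
\item $\Sc^{+,\infty}$: the nonnegative bounded elements of $\Sc^2$;
\item $\Kc^2$: the nondecreasing elements of $\Sc^2$ that start from $0$;
\item $L^2(W)$ and $L^2(M)$: predictable processes with $\E\int_0^TZ_t^2dt<\infty$ and $\E\int_0^T\lambda_tU_t^2dt<\infty$, respectively.
\end{itemize}
The product $L^2(W)\times L^2(M)$ is a Hilbert space for the norm
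\[
\|(Z,U)\|^2=\E\int_0^T(Z_t^2+\lambda_tU_t^2)dt=\E\Big[\Big(\int_0^TZ_tdW_t+\int_0^TU_tdM_t\Big)^2\Big].
\]
By the martingale representation theorem (see \cite{jyc}), every square integrable martingale equals $m_0+\int ZdW+\int UdM$ for some $(Z,U)$ in this space.

The interest rate is zero, and the stock price follows
\[
dS_t=S_{t^-}(\mu_tdt+\sigma_tdW_t+\beta_tdN_t).
\]
The next assumption is in force throughout.

\begin{Assumption}\label{standing}
The real processes $\mu,\sigma,\beta$ are predictable, with $\sigma>0$ and $\beta_\tau>-1$. The \emph{market price of risk} $\alpha=(\mu+\lambda\beta)/\sigma$ is such that $\int_0^T(\sigma_t^2+\lambda_t\beta_t^2+\alpha_t^2)dt<\infty$ a.s., and
\[
L^\alpha=\exp\Big(-\int_0^T\alpha_tdW_t-\frac12\int_0^T\alpha_t^2dt\Big)
\]
has expectation $1$. The claim $\xi\in L^2(\Gc_T)$ is nonnegative.
\end{Assumption}

A \emph{strategy} is a predictable process $\pi$ with $\int_0^T\pi_t^2(\sigma_t^2+\lambda_t\beta_t^2)dt<\infty$ a.s. Its gain is $X^\pi_t=\int_0^t\pi_s(\mu_sds+\sigma_sdW_s+\beta_sdN_s)$.

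\begin{Definition}
A strategy $\pi$ is \emph{admissible}, written $\pi\in\Ac$, if for each $t$ the process $(X^\pi_s-X^\pi_t)_{t\leq s\leq T}$ is bounded below by a constant. For an integer $k\geq1$, we let $\Ac^k=\{\pi\in\Ac:|\pi|\leq k\}$.
\end{Definition}

Set $\eta=e^{-\gamma\xi}\in(0,1]$ and, for $t\leq s\leq T$,
\[
\Gamma^{t,\pi}_s=e^{-\gamma(X^\pi_s-X^\pi_t)},\qquad J^\pi_t=\E\big[\Gamma^{t,\pi}_T\eta\,\big|\Gc_t\big].
\]
The value functions are
\[
J(t)=\essinf_{\pi\in\Ac}J^\pi_t,\qquad J^k(t)=\essinf_{\pi\in\Ac^k}J^\pi_t .
\]
Using strategies defined only on $[t,T]$ gives the same values, since they can be extended by $0$.

For $p\in\R$ and $\Theta=(y,z,u)\in\R^3$, define
\begin{align*}
h(t,p,\Theta)&=\frac{\gamma^2}{2}p^2\sigma_t^2y-\gamma p(\mu_ty+\sigma_tz)+\lambda_t\big(e^{-\gamma p\beta_t}-1\big)(y+u),\\
f(t,\Theta)&=\inf_{p\in\R}h(t,p,\Theta)\in[-\infty,0].
\end{align*}
The function $h$ is continuous in $p$, linear in $(y,z,\lambda_tu)$, and zero at $p=0$. In \cite{lq} the driver is written as an essential infimum over $\Ac$; Remark \ref{driver} shows that it equals $f$. For a triple of processes we write $\Theta_t=(Y_t,Z_t,U_t)$.

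\begin{Definition}
A \emph{subsolution} is a quadruple $(Y,Z,U,K)\in\Sc^{+,\infty}\times L^2(W)\times L^2(M)\times\Kc^2$ such that $\int_0^T|f(t,\Theta_t)|dt<\infty$ a.s. and
\begin{equation}\label{bsde}
-dY_t=f(t,\Theta_t)dt-dK_t-Z_tdW_t-U_tdM_t,\qquad Y_T=\eta .
\end{equation}
It is a \emph{solution} if $K=0$.
\end{Definition}

\section{Strategies valued in a compact interval}

\subsection{A verification identity}

All our comparisons between a BSDE and the cost of a strategy come from one identity.

\begin{Lemma}\label{verif}
Let $(Y,Z,U,K)\in\Sc^2\times L^2(W)\times L^2(M)\times\Kc^2$ satisfy
\[
-dY_s=g_sds-dK_s-Z_sdW_s-U_sdM_s,\qquad Y_T=\eta,
\]
where $\int_0^T|g_s|ds<\infty$ a.s. Fix $t$ and a strategy $\pi$, and write $\Gamma=\Gamma^{t,\pi}$. If $\sup_{s\geq t}\Gamma_s\in L^2$ and $g_s\leq h(s,\pi_s,\Theta_s)$ a.e., then
\begin{equation}\label{identity}
J^\pi_t=Y_t+\E\Big[\int_t^T\Gamma_s\Big(dK_s+\big(h(s,\pi_s,\Theta_s)-g_s\big)ds\Big)\Big|\Gc_t\Big]\geq Y_t .
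\end{equation}
\end{Lemma}

\begin{proof}
With $b=-\gamma\pi\sigma$ and $c=e^{-\gamma\pi\beta}-1$, we have $d\Gamma=\Gamma_-\big((b^2/2-\gamma\pi\mu)ds+b\,dW+c\,dN\big)$. The product rule gives
\[
d(\Gamma Y)=\Gamma\big(dK+(h(s,\pi,\Theta)-g)ds\big)+\Gamma_-(Z+bY_-)dW+\big(\Gamma_-U+\Gamma_-c\,(Y_-+U)\big)dM .
\]
For predictable $H$, $\E\int_t^T\lambda_sH_s^2ds=\E[H_\tau^2\1_{t<\tau\leq T}]$. As $\Gamma_{\tau^-}c_\tau=\Delta\Gamma_\tau$, the processes $\Gamma_-$, $\Gamma_-c$, $Y_-$ and $U$ all lie in $L^2(M)$ on $(t,T]$. By the Cauchy--Schwarz inequality, the $dM$ integral is therefore a martingale. Localize the $dW$ integral by stopping times that increase and equal $T$ from some random index on, and take conditional expectations. Then pass to the limit, by dominated convergence for $\Gamma Y$ and by monotone convergence for the nondecreasing term.
\end{proof}

\subsection{The truncated problems}

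Fix a predictable process $\delta$ with values in $(0,1]$ such that
\begin{equation}\label{delta}
\delta\,\big(|\mu|+\sigma+(1+\lambda)|\beta|\big)\quad\text{is bounded.}
\end{equation}
One can always take $1/\delta=1+|\mu|+\sigma+(1+\lambda)|\beta|$. If $\mu,\sigma,\beta,\lambda$ are bounded, one can take $\delta=1$. Let $\Bc^k$ be the set of predictable processes with $|\pi|\leq k\delta$. These strategies need not be admissible, but they can be stopped.

\begin{Lemma}\label{stop}
If $\pi\in\Bc^k$ and $t\in[0,T]$, then $\sup_{s\geq t}\Gamma^{t,\pi}_s\in L^2$ and $J^k(t)\leq J^\pi_t$ a.s.
\end{Lemma}

\begin{proof}
The processes $\pi\mu$, $\pi\sigma$, $\pi\beta$ are bounded, and $N$ jumps at most once. So $\Gamma^{t,\pi}$ is at most a constant times the stochastic exponential of $-\gamma\int_t^\cdot\pi\sigma dW$, which is a square integrable martingale. Doob's inequality gives the first claim.

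Let $\rho_n=\inf\{s\geq t:|X^\pi_s-X^\pi_t|\geq n\}\wedge T$. The gain of $\pi\1_{(t,\rho_n]}$ is bounded by $n+\sup|\pi\beta|$, so this strategy is in $\Ac^k$. Thus $J^k(t)\leq\E[\Gamma^{t,\pi}_{\rho_n}\eta|\Gc_t]$. Since $\rho_n=T$ for large $n$, dominated convergence gives the second claim.
\end{proof}

\begin{Remark}\label{driver}
For any measurable triple $\Theta$, we have $f(t,\Theta_t)=\essinf_{\pi\in\Ac}h(t,\pi_t,\Theta_t)$, $dt\otimes d\P$-a.e. The inequality $\leq$ is clear. For the converse, stop the strategies $q\delta$, $q$ rational, as in the last proof with $t=0$. This gives a countable subset of $\Ac$ whose values at a.e. $(t,\omega)$ are dense in $\R$, and $h$ is continuous in $p$.
\end{Remark}

The truncated driver is
\[
f^k(t,\Theta)=\min_{|p|\leq k\delta_t}h(t,p,\Theta).
\]
It is concave in $\Theta$, and $f^{k+1}\leq f^k\leq0$. For $|p|\leq k\delta_t$, the quantity $p\beta_t$ is bounded, so $|e^{-\gamma p\beta_t}-1|$ is at most a constant times $|p\beta_t|$. By \eqref{delta}, the coefficients of $y$, $z$ and $\sqrt{\lambda_t}\,u$ in $h(t,p,\Theta)$ are then bounded by a constant independent of $(t,\omega,p)$. Hence $f^k$ is uniformly Lipschitz in these three variables. By Lemma \ref{picard}, there is a unique $\Theta^k=(Y^k,Z^k,U^k)\in\Sc^2\times L^2(W)\times L^2(M)$ with
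\begin{equation}\label{bsdek}
-dY^k_t=f^k(t,\Theta^k_t)dt-Z^k_tdW_t-U^k_tdM_t,\qquad Y^k_T=\eta .
\end{equation}

\begin{Proposition}\label{compact}
For each $k$ and $t$, we have $Y^k_t=\essinf_{\pi\in\Bc^k}J^\pi_t$ a.s. Moreover,
\begin{equation}\label{bounds}
0\leq Y^{k+1}_t\leq Y^k_t\leq1,\qquad J^k(t)\leq Y^k_t,\qquad\|(Z^k,U^k)\|\leq1 .
\end{equation}
\end{Proposition}

\begin{proof}
Let $\pi^k_s$ be the smallest minimizer of $p\mapsto h(s,p,Y^k_{s^-},Z^k_s,U^k_s)$ on $[-k\delta_s,k\delta_s]$. It is predictable. Indeed, for $|x|\leq k$, the set $\{\pi^k\leq x\delta\}$ is where the minima over $[-k\delta,x\delta]$ and $[-k\delta,k\delta]$ agree, and both are countable infima of predictable processes.

Identity \eqref{identity} with $K=0$, which applies by Lemma \ref{stop}, gives $Y^k_t\leq J^\pi_t$ for all $\pi\in\Bc^k$, with equality for $\pi^k$. This proves the formula for $Y^k_t$. The first part of \eqref{bounds} follows from $0\in\Bc^k\subset\Bc^{k+1}$, and the second from Lemma \ref{stop} applied to $\pi^k$. Finally, It\^o's formula for $(Y^k)^2$ yields
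\[
\|(Z^k,U^k)\|^2=\E\big[\eta^2-(Y^k_0)^2\big]+2\,\E\int_0^TY^k_tf^k(t,\Theta^k_t)dt\leq1,
\]
because $Y^k\geq0$ and $f^k\leq0$.
\end{proof}

\section{The non constrained case: characterization and approximation of the value function}

We can now prove the main result. Part (i) is Theorem 4.1 of \cite{lq}, and part (ii) contains their Theorem 5.1.

\begin{Theorem}[Characterization and approximation of the value function]\label{main}
Under Assumption \ref{standing}, the following statements hold.
\begin{enumerate}[(i)]
\item The process $(J(t))$ has a c\`ad-l\`ag version $(J_t)$, which is the first component of a subsolution $(J,Z,U,K)$ of \eqref{bsde} with $K$ predictable. This subsolution is \emph{maximal}: any subsolution $(\bar Y,\bar Z,\bar U,\bar K)$ satisfies $\bar Y_t\leq J_t$ for all $t$, a.s.
\item For each $t$, $J_t=\lim_k\downarrow J^k(t)=\lim_k\downarrow Y^k_t$ a.s.
\end{enumerate}
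\end{Theorem}

\begin{proof}
By \eqref{bounds}, outside a null set $Y^k_t$ decreases for all $t$ to some $Y_t\in[0,1]$, and $Y_T=\eta$. Steps 1 to 3 show that $Y$ is part of a subsolution, and Step 4 identifies it.

\medskip
\noindent\textbf{Step 1: convex combinations.}
The bounded sequence $(Z^k,U^k)$ has a weak cluster point $(Z,U)$. By Mazur's lemma, there are finite convex combinations $\tilde\Theta^n=(\tilde Y^n,\tilde Z^n,\tilde U^n)$ of $\Theta^n,\Theta^{n+1},\dots$ such that $\|(\tilde Z^n,\tilde U^n)-(Z,U)\|\leq2^{-n}$. Put $\Theta=(Y,Z,U)$ and $m=\int ZdW+\int UdM$, and define $\tilde m^n$ in the same way from $(\tilde Z^n,\tilde U^n)$. Almost surely:
\begin{itemize}
\item $\tilde Y^n_t\to Y_t$ for all $t$, because $Y\leq\tilde Y^n\leq Y^n$;
\item $(\tilde Z^n_t,\lambda_t\tilde U^n_t)\to(Z_t,\lambda_tU_t)$ for a.e. $t$, because the errors are summable;
\item $\tilde m^n\to m$ uniformly, for the same reason and by Doob's inequality.
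\end{itemize}
So the continuous adapted processes $\tilde A^n=\tilde Y^n-\tilde m^n$ converge at every $t$ to $A=Y-m$, which is therefore predictable. Steps 2 and 3 are carried out path by path.

\medskip
\noindent\textbf{Step 2: Fatou's lemma.}
Average the equations \eqref{bsdek}. Since $f^k\leq f^n$ for $k\geq n$ and $f^n$ is concave,
\[
\tilde A^n_t-\tilde A^n_s\geq\int_s^t-f^n(r,\tilde\Theta^n_r)dr,\qquad s\leq t,
\]
and the integrand is nonnegative. Take a time $r$ at which the convergences of Step 1 hold. Any real $p$ satisfies $|p|\leq n\delta_r$ for large $n$, so
\[
\limsup_nf^n(r,\tilde\Theta^n_r)\leq\lim_nh(r,p,\tilde\Theta^n_r)=h(r,p,\Theta_r).
\]
Taking the infimum over $p$ and applying Fatou's lemma, we get
\[
A_t-A_s\geq\int_s^t-f(r,\Theta_r)dr\geq0,\qquad s\leq t .
\]
Thus $f(\cdot,\Theta)$ is integrable on $[0,T]$, and $K_t=A_t-A_0+\int_0^tf(r,\Theta_r)dr$ is nondecreasing and predictable. Also $K_T\leq A_T-A_0\leq1+|m_T|\in L^2$. By the definition of $K$, equation \eqref{bsde} holds.

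\medskip
\noindent\textbf{Step 3: right-continuity.}
As $A$ is nondecreasing, $Y=m+A$ has left and right limits, and $Y_{t^+}\geq Y_t$. On the other hand, $Y_{t^+}\leq Y^k_{t^+}=Y^k_t$ for every $k$, so $Y_{t^+}\leq Y_t$. Hence $Y$ and $K$ are c\`ad-l\`ag, and $(Y,Z,U,K)$ is a subsolution.

\medskip
\noindent\textbf{Step 4: identification.}
Let $(\bar Y,\bar Z,\bar U,\bar K)$ be any subsolution. For $\pi\in\Ac$, the process $\Gamma^{t,\pi}$ is bounded and $f\leq h(\cdot,\pi,\cdot)$, so \eqref{identity} gives $\bar Y_t\leq J^\pi_t$. Therefore $\bar Y_t\leq J(t)$ a.s. Apply this to $Y$ and use \eqref{bounds}:
\[
Y_t\leq J(t)\leq J^k(t)\leq Y^k_t\downarrow Y_t\qquad\text{a.s.}
\]
So $Y$ is a c\`ad-l\`ag version of $(J(t))$, and (ii) holds. The inequality $\bar Y_t\leq Y_t$ holds for all $t$ at once by right-continuity.
\end{proof}

\begin{Remark}
Since $A$ is predictable, $J=m+A$ is the canonical decomposition of $J$. So $(Z,U,K)$ is the same triple as in \cite{lq}.
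\end{Remark}

\begin{Remark}
Suppose that $\mu,\sigma,\beta,\lambda$ are bounded and take $\delta=1$. Then $\Ac^k\subset\Bc^k$, so Proposition \ref{compact} gives $J^k(t)=Y^k_t$, and (ii) becomes Theorem 6.1 of \cite{lq}. With a general $\delta$, the approximation by Lipschitz BSDEs in (ii) needs no such bounds.
\end{Remark}

\section{Case of a martingale measure with finite entropy}

Identity \eqref{identity} shows that $dK$ is a cost paid by every strategy. A minimizing sequence can avoid this cost only by making unboundedly large gains, and the following assumption rules that out.

\begin{Assumption}\label{entropy}
There is a probability $\Q$ equivalent to $\P$, with density $L$, under which $X^\pi$ is a local martingale for every $\pi\in\Ac$, and such that $\E[L\log L]<\infty$ and $\E_\Q[\xi]<\infty$.
\end{Assumption}

This holds with $L=L^\alpha$ whenever $\alpha$ is bounded. Indeed, $X^\pi=\int\pi\sigma(dW+\alpha dt)+\int\pi\beta dM$ is then a $\Q$-local martingale by Girsanov's theorem, and both $L^\alpha$ and $\xi$ are in $L^2$.

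\begin{Theorem}[The value function as maximal solution]\label{solution}
Under Assumptions \ref{standing} and \ref{entropy}, we have $K=0$. Hence $(J,Z,U)$ is the maximal solution of \eqref{bsde}.
\end{Theorem}

\begin{proof}
As $\Gc_0$ is trivial, we can choose $\pi^n\in\Ac$ with $J^{\pi^n}_0\leq J_0+1/n\leq2$. Write $X^n=X^{\pi^n}$ and $R_n=\sup_tX^n_t$. By \eqref{identity},
\begin{equation}\label{small}
\E\big[e^{-\gamma R_n}K_T\big]\leq\E\int_0^Te^{-\gamma X^n_s}dK_s\leq\frac1n .
\end{equation}
Apply Young's inequality $xL\leq e^x+L\log L$ to $x=\gamma(X^n_T+\xi)^-$, for which $\E[e^x]\leq1+J_0^{\pi^n}\leq3$. This gives
\[
\E_\Q\big[(X^n_T)^-\big]\leq\E_\Q[\xi]+\gamma^{-1}\big(3+\E[L\log L]\big)=:\kappa .
\]
Being bounded below, $X^n$ is a $\Q$-supermartingale starting from $0$. The maximal inequality then yields $\Q(R_n>r)\leq\kappa/r$ for $r>0$. So, for $\varepsilon>0$,
\[
\Q(K_T>\varepsilon)\leq\kappa/r+\Q\big(e^{-\gamma R_n}K_T>\varepsilon e^{-\gamma r}\big).
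\]
The last term tends to $0$ as $n\to\infty$, by \eqref{small} and because $\Q\ll\P$. Letting $r\to\infty$ shows that $K_T=0$. Maximality follows from Theorem \ref{main}, since solutions are subsolutions.
\end{proof}

Theorem 6.2 of \cite{lq} states this conclusion for bounded $\xi,\mu,\sigma,\beta,\lambda$. Its proof uses the framework of Morlais, where the market price of risk is bounded as well (see \cite[Section 2.2]{mor10}). With that hypothesis included, it is a special case of Theorem \ref{solution}. Without it the statement can fail, as the next example shows. In particular, the term $K$ in Theorem \ref{main} cannot be dropped in general.

\begin{Example}\label{example}
Take $T=2$, $\gamma=1$, $\xi=0$, $\beta=0$, and an exponential time $\tau$ independent of $W$. Let $\theta=1/(|W_1|\wedge1)$, with $\theta=1$ on the null set $\{W_1=0\}$. Set $(\mu,\sigma)=(0,1)$ on $[0,1]$ and $(\mu,\sigma)=(1,1/\theta)$ on $(1,2]$. Then $\mu,\sigma,\beta,\lambda$ are bounded, and we take $\delta=1$. We have $\alpha=\theta\1_{(1,2]}$, and conditioning on $\Gc_1$ gives $\E[L^\alpha]=1$.

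On $(1,2]$, $f(t,y,0,0)=-\theta^2y/2$ for $y\geq0$. Hence $\bar Y_t=\1_{t\geq1}e^{-\theta^2(2-t)/2}$ is a subsolution, with $\bar Z=\bar U=0$ and $\bar K_t=\bar Y_1\1_{t\geq1}$. By Theorem \ref{main}, $J_1>0$ a.s.

Now fix $t<1$. The variable $H=\theta^2\wedge n$ is a bounded Lipschitz function of $W_1$, so $H=\E[H|\Gc_t]+\int_t^1\phi_sdW_s$ for a bounded predictable $\phi$. The strategy $\pi=-\frac12\phi\1_{(t,1]}+H\1_{(1,2]}$ belongs to some $\Bc^k$, and
\[
\E\big[\Gamma^{t,\pi}_2\big|\Gc_1\big]=\exp\Big(\frac{H-\E[H|\Gc_t]}{2}-H+\frac{H^2}{2\theta^2}\Big)\leq\exp\Big(-\frac12\E[H|\Gc_t]\Big).
\]
By Lemma \ref{stop}, the right-hand side bounds $J_t$. It tends to $0$ as $n\to\infty$, because $\E[\theta^2|\Gc_t]=\infty$. So $J=0$ on $[0,1)$, and $J$ jumps at time $1$ a.s. A solution of \eqref{bsde} can jump only at $\tau$, and $\tau\neq1$ a.s. Thus $J$ is not a solution.
\end{Example}

\section{Generalization to closed constraints}

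The journal version \cite{lq11} considers strategies valued in a closed set. Our argument uses the concavity of the driver in $\Theta$, but never the convexity of the set of strategies.

\begin{Proposition}
Let $C\subset\R$ be closed, with $0\in C$. Restrict all strategies, and the variable $p$ in the definitions of $f$ and $f^k$, to $C$. Choose $\delta$ satisfying \eqref{delta} with values in $\{1,1/2,1/3,\dots\}$. Then Theorems \ref{main} and \ref{solution} hold under their respective assumptions.
\end{Proposition}

\begin{proof}
Such a $\delta$ is obtained by rounding $1/\delta$ up to an integer. Stopping preserves the constraint and $f^k\leq0$, both because $0\in C$. On the predictable set $\{\delta=1/j\}$, the minimum defining $f^k$ is over the fixed compact set $C\cap[-k/j,k/j]$. So it is again a countable infimum, and the smallest minimizer is predictable as before. In Remark \ref{driver}, replace $q\delta$ by $p\1_{|p|\leq k\delta}$, where $k\geq1$ and $p$ runs through a countable dense subset of $C$. The other arguments are unchanged.
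\end{proof}

\appendix
\section{A classical lemma on Lipschitz BSDEs}

For completeness we include the contraction argument of Pardoux and Peng \cite{pp}, in the form given in \cite{epq} and, for a default time, in \cite[Proposition 2.6]{dqs}.

\begin{Lemma}\label{picard}
Let $F(t,y,z,u)$ be predictable, with $F(t,0,0,0)=0$ and, for a constant $c$,
\[
|F(t,y,z,u)-F(t,y',z',u')|^2\leq c\,\big(|y-y'|^2+|z-z'|^2+\lambda_t|u-u'|^2\big).
\]
Then the BSDE $-dY_t=F(t,\Theta_t)dt-Z_tdW_t-U_tdM_t$, $Y_T=\eta$, has a unique solution in $\Sc^2\times L^2(W)\times L^2(M)$.
\end{Lemma}

\begin{proof}
For $g\in L^2(W)$, represent the martingale $\E[\eta+\int_0^Tg_sds|\Gc_t]$. This gives the unique $(Y,Z,U)$ in the stated space with $-dY=g\,dt-ZdW-UdM$ and $Y_T=\eta$. Put $\Phi(g)=F(\cdot,Y_-,Z,U)\in L^2(W)$. Solutions correspond to fixed points of $\Phi$.

Let bars denote differences for two choices of $g$, and let $a>1+c$. It\^o's formula for $e^{at}\bar Y_t^2$, with $\bar Y_T=0$, gives
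\[
\E\int_0^Te^{at}\big(a\bar Y_t^2+\bar Z_t^2+\lambda_t\bar U_t^2\big)dt\leq\E\int_0^T2e^{at}\bar Y_t\bar g_t\,dt\leq\E\int_0^Te^{at}\Big((a-1)\bar Y_t^2+\frac{\bar g_t^2}{a-1}\Big)dt .
\]
Hence $\Phi$ is a contraction, with ratio $\sqrt{c/(a-1)}$, for the norm $(\E\int_0^Te^{at}g_t^2dt)^{1/2}$.
\end{proof}

\end{document}
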